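# Revising a Logic Program Requires Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clauses of an $n$-rule logic program can be ordered in $n!$ ways, and the order can affect the answers. Greiner showed that, unless $P=NP$, no polynomial-time algorithm finds an ordering whose accuracy is within $n^\gamma$ of optimal, for some $\gamma>0$. A reviser might still succeed by spending more time, or by returning something other than an ordering. This paper shows that neither option helps much. We exhibit a pure theory, made of thirteen fixed clauses and a list of facts, with the following property. Under the randomized Strong Exponential Time Hypothesis, for all $0<\alpha<1/3$ and $\epsilon>0$ there is a $\delta>0$ such that no algorithm running in time $(n!)^{1-\epsilon}$ can distinguish samples on which some ordering is *perfect* from samples on which *every program of at most $(n!)^\alpha$ bits* has accuracy at most $(n!)^{-\delta}$. Hence trying every ordering is essentially optimal, even for a reviser that may write an arbitrary, exponentially longer program and needs only exponentially small accuracy. We prove the same for moving a bounded number of rules, for re-ordering antecedents, and for adding or deleting rules. We also observe that $P\neq NP$ alone excludes every approximation ratio for rule ordering.

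**Keywords:** Theory Revision, Inductive Logic Programming, Approximability, Fine-Grained Complexity

## 1 Introduction

Suppose a rule base gives wrong answers, and we have collected queries together with the answers it should have given. Suppose we even know that its rules are correct, and that only their order is at fault. We can repair it by testing each ordering against the collected queries. Can we do substantially better?

Greiner [6] proved that deciding whether a perfect ordering exists is NP-complete, and that the best accuracy cannot be approximated within some polynomial factor. These theorems leave three hopes open. A weaker approximation might be feasible. An algorithm might run in, say, $2^n$ steps rather than $n!$. Finally, a user wants correct answers and need not care how they are produced, so the reviser could mix several kinds of edits, invent new predicates, or rewrite the program in another language. Hardness of finding an *ordering* says nothing about such a reviser.

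This paper addresses the three hopes together. Section 2 sets out the framework, and Section 3 gives the sampling bound we need. Section 4 contains the results. It begins with an elementary argument that, if $P\ne NP$, rule ordering has no approximation ratio at all (Theorem 1).

Our main result is Theorem 2. Under the randomized Strong Exponential Time Hypothesis, revision needs $(n!)^{1-o(1)}$ steps, even if a perfect ordering is promised, the reviser may return any program of (for example) $(n!)^{0.33}$ bits, and only a vanishing fraction of its answers must be right. A perfect revision is described by about $\log_2 n!$ bits, so the permitted output is exponentially longer than the optimum. Section 4 then extends this to the other revision operators. The main text has proof sketches, and the appendix has the full proofs.

### 1.1 Related Research

The starting point is [6], whose Theorems 5, 7 and 9 exclude some polynomial approximation ratio for each operator considered here. Its companion [7] treats pure theories, and Kolaitis, Popa and Qian [17] study the approximability of selecting a subset of given rules. These works confine the output to a prescribed syntactic class. So do the $2^{\Omega(n\log n)}$ lower bounds for permutation constraint problems [15].

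Several *complexity results* allow more general hypotheses. (1) The closest is due to Hirahara [8], who answered a question of Ko [16] by proving that finding a shortest program consistent with given examples is NP-hard under randomized reductions. His gap between program sizes is a factor subpolynomial in the length of an example. (2) Hirahara and Nanashima [9] obtain a nearly optimal factor for agnostic learning, measured by the advice needed to sample the examples. (3) Huang, Ilango and Ren [10] obtain large gaps for oracle circuits. (4) Cavalar, de Rezende, Gray and Santhanam [3] obtain superpolynomial size gaps and quasi-polynomial time bounds under the randomized Exponential Time Hypothesis, for hypotheses that are monotone circuits. Our main theorem makes a stronger assumption than these results. It gives a gap of $s$ against $2^{\alpha s}$ bits for unrestricted programs, with the time bound $2^{(1-\epsilon)s}$ (Corollary 3).

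Our proof borrows several ideas. From Hirahara [8] we take the plan of secret-sharing each label and covering the shares with pads that depend on hidden keys. The sharing scheme is the usual one for span programs [14]. We need a linear system whose sparsest solution is either very sparse or very dense. Gaps of this kind are known for nearest-codeword problems; see [2] for the parameterized case, and Gao's account [5] of the recent polynomial gaps, beginning with that of OpenAI. We prove the version we need directly. It encodes satisfiability as an intersection of automata, in the spirit of [13], and uses random sparse parity-check matrices, as in [19]. Its repeated compression was suggested by recursive expander constructions [4], and its use of compression on two sides by product codes [18].

## 2 Framework

### 2.1 Theories and Accuracy

We use the notation of [6]. A *theory* T is an ordered list of clauses, run by PROLOG, and $\mathrm T(q)$ is the first answer it returns to the query $q$. It is *pure* if it uses neither cut nor negation. A *sample* $S$ is a multiset of queries labeled with answers. The *accuracy* of T is the fraction of $S$ that it answers as labeled, and T is *perfect* if this fraction is 1.

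The set $\Upsilon^{Ord-Rules}(\mathrm T)$ consists of the re-orderings of T's clauses, and $\Upsilon_K^{Ord-Rules}(\mathrm T)$ of those reached by moving at most $K$ clauses. Likewise, $\Upsilon^{Ord-Antes}$ permutes antecedents within clauses, and $\Upsilon^{Del-Rules}$ deletes clauses. Here $\Upsilon^{Add-Rules}$ appends any subset of a given list of candidate clauses.

A *program* is a bit string run by a fixed universal machine, with no time limit. Its accuracy is defined in the same way, and failure to halt counts as a wrong answer. Our proofs use only the fact that there are fewer than $2^{L+1}$ programs of at most $L$ bits. The choice of language is therefore immaterial, and the programs may be given T for free. In particular, they include every revision of T whose edits can be described in $L$ bits.

### 2.2 The Theory to Be Revised

The following ten clauses interpret a small stack language.

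```
run(one,      M,       [1|M]).
run(get(A),   M,       [B|M]) :- bit(A,B).
run(nand,     [0,_|M], [1|M]).
run(nand,     [1,0|M], [1|M]).
run(nand,     [1,1|M], [0|M]).                               (1)
run(dup,      [B|M],   [B,B|M]).
run(pop,      [_|M],   M).
run(swap,     [A,B|M], [B,A|M]).
run(dip(P),   [B|M],   [B|N]) :- run(P,M,N).
run(seq(P,Q), M,       O)     :- run(P,M,N), run(Q,N,O).
```

Three more clauses let it compare two items.

```
bit(p(X,Y),B) :- item(Z), which(Z,X,Y,B).
which(X,X,_,1).                                              (2)
which(Y,_,Y,0).
```

Let $\mathrm T_r$ consist of (1), (2) and the facts `item(c1)`, …, `item(cr)`. It is pure and has $n=r+13$ clauses, each with at most three literals. In any re-ordering, and for $i\ne j$, the first answer to `bit(p(ci,cj),B)` is 1 if `item(ci)` precedes `item(cj)`, and 0 otherwise.

### 2.3 Assumptions

Algorithms may be randomized, with bounded error, except in Theorem 1. Let $v$ denote the number of variables of a formula. The randomized *Exponential Time Hypothesis* (rETH) says that, for some $c>0$, 3SAT has no $O(2^{cv})$-time algorithm. Its *strong* form (rSETH) says that for each $\epsilon>0$ there is a clause width for which SAT has no $O(2^{(1-\epsilon)v})$-time algorithm [11].

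Call a CNF formula *$D$-sparse* if it has at most $Dv$ clauses. The Sparsification Lemma [12] states that, for each width and each $\zeta>0$, there is a $D$ such that any formula of that width can be rewritten, in time $2^{\zeta v}\mathrm{poly}(v)$, as a disjunction of at most $2^{\zeta v}$ $D$-sparse formulas on the same variables. Hence:

- Under rSETH, for each $\epsilon>0$ there is a $D$ such that $D$-sparse SAT has no $O(2^{(1-\epsilon)v})$-time algorithm.
- Under rETH, there are $c>0$ and $D$ such that $D$-sparse SAT has no $O(2^{cv})$-time algorithm.

## 3 Sample Complexity

Our reduction first builds a distribution of labeled queries on which all short programs do badly. The following standard Chernoff estimate transfers this property to an explicit sample.

**Lemma 1** *Suppose every program of at most $L$ bits has expected accuracy at most $p>0$ under some distribution. Draw $m$ labeled queries independently. With probability at least $1-2^{L+1}e^{-2L}$, every such program has accuracy at most*
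$$\left(\sqrt p+\sqrt{2L/m}\right)^2$$
*on the resulting sample.*

## 4 Computational Complexity

We state our results for the following promise problem, where $p<1$. We write $|x|$ for the length of an instance in bits.

**Definition 1 ($\mathrm{GAP}(\Upsilon,L,p)$ Decision Problem)**

INSTANCE: *A pair $x=\langle\mathrm T,S\rangle$ of a theory and a sample, for which one of the following holds:*

- *(Yes) Some theory in $\Upsilon(\mathrm T)$ is perfect on $S$.*
- *(No) Every theory in $\Upsilon(\mathrm T)$, and every program of at most $L$ bits, has accuracy at most $p$ on $S$.*

QUESTION: *Which one holds?*

Consider a reviser that, whenever a perfect theory exists, returns some program of at most $L$ bits with accuracy above $p$. We can solve GAP by running the reviser and testing its output on $S$, stopping if either step exceeds its time bound. A lower bound for GAP is therefore a lower bound on the combined time for revising and testing.

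### 4.1 Ordering of *Rules*

We first settle the approximation ratio, in both of the contexts of [6, Theorem 5].

**Theorem 1** *It is NP-hard to distinguish instances where some ordering has accuracy 1 from those where every ordering has accuracy 0. This holds for impure propositional theories, and for pure function-free theories. So, unless $P=NP$, no polynomial-time algorithm has a finite performance ratio on all instances.*

This needs only Greiner's gadgets for truth values, with a single query that evaluates an entire formula. Those instances are trivial for a reviser that may add one fact. The main theorem withstands far more general revisers.

**Theorem 2** *Assume rSETH. For all $0<\alpha<1/3$ and $\epsilon>0$, there is a $\delta>0$ such that no algorithm solves*
$$\mathrm{GAP}\big(\Upsilon^{Ord-Rules},\ (n!)^{\alpha},\ (n!)^{-\delta}\big)$$
*on $n$-clause theories in time $O((n!)^{1-\epsilon})$. This holds even if the theory is $\mathrm T_{n-13}$, each query is atomic, and $|x|\le (n!)^{3\alpha+\epsilon}$.*

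**Proof (sketch):** An ordering of $\mathrm T_r$ stores about $\log_2 r!$ bits, and a query can compute with them. To preserve the exponent, a formula with $v$ variables must be handled with only slightly more than $v$ stored bits.

We convert the formula into a linear system. A satisfying assignment yields a solution with a *constant* number of nonzero coordinates. If there is no satisfying assignment, every relevant solution has *exponentially many*. The system describes a flow of matrices through several automata. Rows carry a compressed form of the input already read, and columns a compressed form of the input still to come. For a sparse flow both compressions can be undone, and this produces one word accepted by all the automata.

Each query contains one share of its label for each coordinate of the system, and each share is covered by a pad with its own key. A perfect ordering stores an assignment and the constantly many keys it needs. If the formula is unsatisfiable, a second-moment calculation shows that no program of the permitted length knows enough about the keys to do noticeably better than guessing. □

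Testing all orderings takes $n!\,|S|$ query evaluations. Taking $\alpha$ small in Theorem 2 shows that the factor $n!$ cannot be reduced by any fixed power, whatever polynomial dependence on the input is allowed.

**Corollary 1** *Assume rSETH. For all $\epsilon,\kappa>0$ there is a $\delta>0$ such that $\mathrm{GAP}(\Upsilon^{Ord-Rules},(n!)^\delta,(n!)^{-\delta})$ cannot be solved in time $O((n!)^{1-\epsilon}|x|^\kappa)$.*

For polynomial time, the weaker hypothesis is enough.

**Corollary 2** *Assume rETH. If $1<\psi(n)\le(n!)^{o(1)}$, then $\mathrm{GAP}(\Upsilon^{Ord-Rules},\psi(n),1/\psi(n))$ cannot be solved in polynomial time.*

This size bound is the best possible, under the convention of [6] that a theory's answer to a query can be obtained efficiently.

**Observation 1** *For each fixed $\alpha>0$ and any $p<1$, $\mathrm{GAP}(\Upsilon^{Ord-Rules},(n!)^\alpha,p)$ can be solved in polynomial time.*

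Indeed, if some query has two different labels, answer No. Otherwise a lookup table of $O(|x|)$ bits is perfect. If this table has at most $(n!)^\alpha$ bits, answer Yes. If it is longer, then $n!=O(|x|^{1/\alpha})$ and we can test every ordering.

Greiner also considered moving only $K$ rules, showing that this is tractable for constant $K$ and NP-complete for some $K=\Omega(\sqrt{|\mathrm T|})$. A move is specified by a clause and a destination, so for constant $K$ there are $O(n^{2K})$ candidates. This enumeration is also essentially optimal.

**Theorem 3** *Assume rSETH, and fix $0<\alpha<1/3$ and $\epsilon>0$. For every sufficiently large constant $K$, the conclusion of Theorem 2 holds for $\Upsilon_K^{Ord-Rules}$, with $n^{2K}$ in place of $n!$.*

### 4.2 Ordering of *Antecedents*

A permutation can also be stored in the body of one clause. Form $\mathrm T_r^{A}$ from $\mathrm T_r$ by replacing the `item` facts with

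```
item(Z) :- all(L), put(Z,L).
all(L)  :- put(c1,L), ..., put(cr,L).
put(X,[X|_]).
put(X,[_|L]) :- put(X,L).
```

This theory has $8\cdot r!$ antecedent orderings.

**Theorem 4** *Theorem 2 holds for $\Upsilon^{Ord-Antes}$ and the theories $\mathrm T_r^A$, with $r!$ in place of $n!$.*

**Proof (sketch):** The first answer to `all(L)` lists the constants in the order of the antecedents, so the queries of Theorem 2 can be used unchanged. □

### 4.3 Adding or Deleting Clauses

Let $\mathrm T_r^{Del}$ consist of (1), then the facts `bit(c1,1)`, …, `bit(cr,1)`, and finally `bit(_,0)`. Let $\mathrm T_r^{Add}$ consist of (1), then `bit(X,1) :- on(X)`, and finally `bit(_,0)`. Its candidate additions are `on(c1)`, …, `on(cr)`. Each theory has $\Theta(2^r)$ revisions.

**Theorem 5** *Theorem 2 holds for $\Upsilon^{Del-Rules}$ and $\mathrm T_r^{Del}$, and for $\Upsilon^{Add-Rules}$ and $\mathrm T_r^{Add}$, with $2^r$ in place of $n!$.*

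These initial theories carry no information about the formula being reduced. The argument therefore applies also to learning a program from scratch, and it works with Boolean labels.

**Corollary 3** *Assume rSETH. For all $0<\alpha<1/3$ and $\epsilon>0$ there is a $\delta>0$ for which the following cannot be done in time $O(2^{(1-\epsilon)s})$. Given $s$ and a Boolean-labeled sample of total length at most $2^{(3\alpha+\epsilon)s}$, distinguish the case where some program of at most $s$ bits is perfect, and runs within a fixed polynomial time bound, from the case where every program of at most $2^{\alpha s}$ bits has accuracy at most $\frac12+2^{-\delta s}$.*

## 5 Contributions

Earlier work showed that a near-optimal ordering is hard to find in polynomial time. We have shown that, under rSETH, the worst-case cost of revision is essentially the size of the whole search space. It remains so when the reviser may leave that space, write an exponentially longer program, and answer almost every query incorrectly. Table 1 collects the bounds.

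| Operator | Candidates $M$, up to constants | Time excluded | Output allowed, in bits | Accuracy gap |
|---|---|---|---|---|
| Order rules | $n!$ | $M^{1-\epsilon}$ | $M^\alpha$ | $1$ vs. $M^{-\delta}$ |
| Move $K$ rules, $K$ a large constant | $n^{2K}$ | $M^{1-\epsilon}$ | $M^\alpha$ | $1$ vs. $M^{-\delta}$ |
| Order antecedents | $r!$ | $M^{1-\epsilon}$ | $M^\alpha$ | $1$ vs. $M^{-\delta}$ |
| Add or delete rules | $2^r$ | $M^{1-\epsilon}$ | $M^\alpha$ | $1$ vs. $M^{-\delta}$ |

Table 1: Lower bounds under rSETH, for every $0<\alpha<1/3$

These results have limits. Apart from Theorem 1, they rely on exponential-time assumptions and use function symbols and recursion. Their queries are longer than the programs they exclude, so they do not establish hardness of unrestricted improper PAC-learning, which faces known barriers [1]. We do not claim that the constant $1/3$ is optimal.

## A Proofs

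Logarithms are to base 2 unless written $\ln$.

### A.1 The Elementary Statements

**Proof of Lemma 1:** Let $W$ count the correct answers of one program. For $\lambda>0$ we have $E[(1+\lambda)^W]\le e^{\lambda pm}$ and $\ln(1+\lambda)\ge\lambda/(1+\lambda)$. Markov's inequality gives
$$\Pr\big[W\ge(1+\lambda)(pm+2L/\lambda)\big]\le e^{-2L}.$$
Set $\lambda=\sqrt{2L/(pm)}$ and take a union bound over the programs. □

**Proof of Theorem 1:** Write a given 3CNF formula as a polynomial-size formula of NAND gates. Introduce a predicate for each variable and each gate.

In the propositional case, give each variable `u` the clauses "`u :- !, fail.`" and "`u.`", as in [6]. Give each gate `g` with inputs `h1`, `h2` the clauses "`g :- not(h1).`" and "`g :- not(h2).`". The sample is the output gate, labeled `Yes`.

In the pure case, give each variable the facts `u(0)` and `u(1)`. Give each gate the clause "`g(Z) :- h1(X), h2(Y), nand(X,Y,Z).`", and include the four facts of the NAND table. The sample asks for the value of the output gate, labeled 1.

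In both cases, the relative order of the two clauses for each variable defines an assignment, and every assignment arises. By induction on the gates, each predicate's first answer is its value under that assignment. So an ordering has accuracy 1 if its assignment satisfies the formula, and 0 otherwise. □

### A.2 Storing Bits in a Revision

A *register program* is a straight-line program over one-bit registers. Each step sets a register to 1, to the NAND of two registers, or to the first answer of `bit(A,B)`. Here the *address* `A` is a ground term with $O(1)$ symbols. Call a theory *readable* if its clauses for `run` are those of (1), and `bit` has a first answer in $\{0,1\}$ at every address in use.

**Lemma 2** *A register program with $R$ registers and $\Lambda\ge1$ steps can be translated, in nearly linear time in the output, into a query* `run(Code,[],Out)` *with $O(\Lambda R)$ symbols. In every readable theory, the first answer binds* `Out` *to the final contents of the last $k$ registers, for any chosen $k\le R$.*

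**Proof:** Write ";" for `seq`, and define
$$\mathit{copy}_1=\texttt{dup},\qquad \mathit{copy}_{i+1}=\texttt{dip}(\mathit{copy}_i);\texttt{swap},$$
$$\mathit{store}_1=\texttt{dip(pop)},\qquad \mathit{store}_{i+1}=\texttt{swap};\texttt{dip}(\mathit{store}_i).$$
By induction, $\mathit{copy}_i$ pushes a copy of the $i$th stack entry. Similarly, $\mathit{store}_i$ removes the top entry and writes it over the $i$th remaining entry.

The code begins with $R$ copies of `one`. The three kinds of step, writing to register $l$, become
$$\texttt{one};\mathit{store}_l,\qquad \mathit{copy}_i;\mathit{copy}_{j+1};\texttt{nand};\mathit{store}_l,\qquad \texttt{get(A)};\mathit{store}_l.$$
The code ends with $R-k$ copies of `pop`.

In each call of `run`, the first two arguments are ground, the third is unbound, and exactly one clause head matches. No such call fails. So the first answer follows this execution and uses the first answer of every call to `bit`. □

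**Definition 2** *A pair $(\mathrm T,\Upsilon)$ is a* store of capacity $s$ *if there are a list of addresses and a NAND circuit, the* decoder*, with the following property. For each $z\in\{0,1\}^s$ there is a readable $\mathrm T_z\in\Upsilon(\mathrm T)$ such that the decoder maps the bits at those addresses to $z$.*

The size of a decoder includes its inputs.

**Lemma 3** *Each pair in Theorems 2–5 is a store of capacity $\log M-o(\log M)$ as $r\to\infty$, with $M$ as in Table 1. Its decoder can be built in time $O(r^{c_0})$, where the exponent $c_0$ is an absolute constant.*

**Proof:** For $\Upsilon^{Ord-Rules}$, the addresses `p(ci,cj)`, $i\ne j$, reveal the order of the items. The decoder computes the lexicographic rank of this permutation. The capacity is $\lfloor\log r!\rfloor=\log n!-O(\log r)$.

For $\Upsilon_K^{Ord-Rules}$, take $K$ disjoint segments of $\lfloor r/K\rfloor$ consecutive items. In each segment choose positions $i<j$, and move the $i$th item to just after the $j$th. The displaced items are exactly those in the interval $[i,j]$, so the decoder can recover each pair. The capacity is $K\lfloor\log\binom{\lfloor r/K\rfloor}{2}\rfloor=2K\log n-O(1)$.

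For $\Upsilon^{Ord-Antes}$, permute only the body of `all`. Each call `put(ci,L)` appends its constant to the open list `L`. Then `put(Z,L)` enumerates the constants in that order, and `which` succeeds before the open tail is reached. The first decoder applies, with capacity $\lfloor\log r!\rfloor$.

For deletion and addition, the bit at address `ci` records whether the $i$th fact is present. The capacity is $r$. □

### A.3 A Linear System with a Sparsity Gap

Fix constants $D\ge1$ and $0<\eta<1$. Constants hidden in $O(\cdot)$ may depend on them, and $v$ is assumed large. Let $\varphi$ be a $D$-sparse formula with at least one clause. Let $1\le t\le2^v$, and let $\mathbb F$ be a finite field of characteristic 2. Choose an odd constant $d\ge6+2/\eta$, and put
$$b=\lceil\eta v\rceil,\qquad \Sigma=\{0,1\}^b,\qquad \sigma=4td\,2^b.$$

**The compression matrices.** For each letter $u\in\Sigma$, draw a $\sigma\times\sigma$ matrix $H_u$ over $\mathbb F_2$. Each column is the sum of $d$ uniformly random unit vectors, with all draws independent. Let $H$ be these matrices placed side by side, so that its columns are indexed by pairs $(u,j)$. Call $H$ *good* if every set of at most $t$ columns is linearly independent. This property is the same over $\mathbb F_2$ and over $\mathbb F$.

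**Lemma 4** *$H$ is good with probability $1-o(1)$.*

**Proof:** If $j\le t$ given columns sum to zero, then at least half of their $jd$ draws repeat an earlier draw. This has probability at most
$$2^{jd}(jd/\sigma)^{jd/2}\le 2^{-bjd/2}.$$
The number of columns is $4td\,2^{2b}\le4d\,2^{b(2+1/\eta)}$. Since $d/2\ge3+1/\eta$, a union bound gives failure probability at most $\sum_{j\ge1}(4d\,2^{-b})^j=o(1)$. □

**The automata.** Split the variables into $J=\lceil v/b\rceil=O(1)$ blocks of size $b$, padding the last with dummy variables. An assignment is now a word in $\Sigma^J$. Split the clauses into $C=O(1)$ groups of at most $b$ clauses.

For each group $c$, build a graph $\Gamma_c$ with layers $0,\dots,J$. The vertices of each inner layer are the subsets of the group. Layer 0 contains only the empty set, the *source*. Layer $J$ contains only the whole group, the *sink*. For each vertex $\omega$ in layer $i-1$ and each letter $u$, draw an edge labeled $u$ from $\omega$ to
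$$\omega\ \cup\ \{\text{clauses of the group satisfied by giving block } i \text{ the value } u\},$$
provided this set is a vertex of layer $i$. Write $u(e)$ for the label of edge $e$.

The edges leaving a vertex have distinct labels. A word satisfies $\varphi$ exactly when it labels a source-to-sink path in every $\Gamma_c$.

**The system.** The unknowns are the entries of a matrix $Z_e\in\mathbb F^{\sigma\times\sigma}$ for each edge of each graph, and of one more matrix $X\in\mathbb F^{\sigma\times\sigma}$. The equations are
$$\sum_{e\text{ into }\omega}H_{u(e)}Z_e=\sum_{e\text{ out of }\omega}Z_eH_{u(e)}^{\top}\qquad\text{for each inner vertex }\omega,\tag{3}$$
$$\sum_{e\text{ into }\omega}H_{u(e)}Z_e=X\qquad\text{for each sink }\omega.\tag{4}$$
Write this system as $Bw=0$, with $w\in\mathbb F^N$. We have
$$2^b\sigma\le\sigma^2\le N=O(2^{2b}\sigma^2)=O(t^2\,2^{4\eta v}).$$
The matrix $B$ has $O(t^2\,2^{4\eta v})$ rows and $O(1)$ nonzero entries in each column. Let $\ell\cdot w$ be the sum of the entries of $X$, and let $|w|$ be the number of nonzero coordinates of $w$.

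**Lemma 5** *There is a constant $\theta$, depending only on $D$ and $\eta$, such that:*

*(a) For every $H$, each satisfying assignment of $\varphi$ yields a solution with $\ell\cdot w=1$ that is a sum of at most $\theta$ unit vectors, possibly repeated.*

*(b) If $H$ is good and $\varphi$ is unsatisfiable, every solution with $\ell\cdot w\ne0$ has $|w|>t$.*

**Proof:** (a) Let $u_1\cdots u_J$ satisfy $\varphi$. Let $P_0=Q_J$ be the first unit vector of $\mathbb F^\sigma$, and define
$$P_i=H_{u_i}P_{i-1},\qquad Q_{i-1}=H_{u_i}Q_i.\tag{5}$$
In each graph, give the $i$th edge of the word's path the matrix $P_{i-1}Q_i^\top$, and give all other edges 0. Put $X=P_JQ_J^\top$.

At the path's vertex in an inner layer $i$, both sides of (3) equal $P_iQ_i^\top$. At the other inner vertices both sides vanish. Equation (4) also holds. Expanding (5) writes each path matrix as a sum of $d^{J-1}$ matrix units, and $X$ as a sum of $d^J$. The total, $CJd^{J-1}+d^J$, is bounded by a constant $\theta$. Since $d$ is odd, $\ell\cdot w=d^J=1$ in $\mathbb F$.

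(b) Suppose $H$ is good, and $w$ is a solution with $|w|\le t$ and $X\ne0$. We construct a satisfying word.

Let $U$ be the set of pairs $(u(e),j)$ such that row $j$ of $Z_e$ is nonzero, where $e$ ranges over the edges of *all* the graphs. Then $|U|\le t$, so the columns of $H$ indexed by $U$ are independent. Hence some linear map $\mathbb F^\sigma\to\mathbb F^{\Sigma\times[\sigma]}$ sends each of these columns to the unit vector with the same index. Its $\sigma\times\sigma$ blocks $E_u$ satisfy, for every edge $e$,
$$E_uH_{u(e)}Z_e=\begin{cases}Z_e&\text{if }u=u(e),\\0&\text{otherwise.}\end{cases}\tag{6}$$
The same argument, applied to the transposes $Z_e^\top$, gives matrices $E'_u$ with
$$Z_eH_{u(e)}^\top E'_u=\begin{cases}Z_e&\text{if }u=u(e),\\0&\text{otherwise.}\end{cases}\tag{7}$$

Let $F_\omega$ be the common value of the two sides of (3) at an inner vertex. At a sink let it be $X$, and at a source let it be the right side of (3). Let $V_\omega$ be the column space of $F_\omega$.

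The edges leaving $\omega$ have distinct labels. So for each such edge $e$, Equation (7) gives $Z_e=F_\omega E'_{u(e)}$, and the columns of $Z_e$ lie in $V_\omega$.

If $\omega$ is not a source, Equation (6) gives
$$E_uF_\omega=\sum_{e\text{ into }\omega,\ u(e)=u}Z_e .$$
For such $\omega$ we conclude that
$$E_uV_\omega\subseteq\sum_{\omega':\ \omega'\xrightarrow{u}\omega}V_{\omega'},\tag{8}$$
$$\sum_{u\in\Sigma}H_uE_u\,\xi=\xi\qquad\text{for all }\xi\in V_\omega.\tag{9}$$

We now choose letters from right to left. Once $u_{i+1},\dots,u_J$ are chosen, let $W_{c,i}$ be the set of layer-$i$ vertices of $\Gamma_c$ from which these letters lead to the sink. We maintain a single vector $\xi_i\ne0$ such that
$$\xi_i\in\sum_{\omega\in W_{c,i}}V_\omega\qquad\text{for every }c.\tag{10}$$
For $i=J$, take a nonzero column of $X$. Suppose (10) holds for some $i\ge1$. By (9) and linearity, $\sum_uH_uE_u\xi_i=\xi_i\ne0$. So there is a letter $u_i$ for which $\xi_{i-1}=E_{u_i}\xi_i$ is nonzero. By (8), this vector satisfies (10) for $i-1$, in every graph.

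At the end $\xi_0\ne0$, so no $W_{c,0}$ is empty. Thus $u_1\cdots u_J$ leads from the source to the sink of every graph, and it satisfies $\varphi$. □

### A.4 Hiding the Labels

Let $|\mathbb F|=2^k$, and write $\circ$ for the coordinatewise product. A *key* is a pair $f,g\in\mathbb F^N$. Given a key, generate an *example* $(\rho,Y)$ with label $y$ as follows. Draw $y\in\mathbb F$, $\rho\in\mathbb F^N$, and a vector $\nu$ indexed by the rows of $B$, all uniformly and independently. Set
$$Y=B^\top\nu+y\ell+f+g\circ\rho.$$
If $Bw=0$ and $\ell\cdot w=1$, then, since the characteristic is 2,
$$y=w\cdot(Y+f+g\circ\rho).\tag{11}$$

**Lemma 6** *Suppose every solution of $Bw=0$ with $\ell\cdot w\ne0$ has $|w|>t$. Fix any function $h$ from examples to $\mathbb F$, and let $A_h(f,g)=\Pr[h(\rho,Y)=y]$. For a uniformly random key,*
$$E_{f,g}\big[(A_h(f,g)-2^{-k})^2\big]\le2^{-t}.$$

**Proof:** Let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Then
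$$A_h-2^{-k}=2^{-k}\sum_{\lambda\in\mathbb F\setminus\{0\}}\Phi_\lambda,\qquad\text{where}\quad \Phi_\lambda(f,g)=E_{y,\rho,\nu}\big[\chi(\lambda h(\rho,Y))\,\chi(\lambda y)\big].$$
By the triangle inequality in $L^2$, it suffices to show that $E[\Phi_\lambda^2]\le2^{-t}$ for each $\lambda\ne0$.

Fix $\lambda$. For each $\rho$, take the Fourier expansion in $Y$:
$$\chi(\lambda h(\rho,Y))=\sum_{w\in\mathbb F^N}a_\rho(w)\,\chi(w\cdot Y),\qquad \sum_wa_\rho(w)^2=1.$$
The coefficients do not depend on the key. Substitute the definition of $Y$. Averaging over $\nu$ removes the terms with $Bw\ne0$, and averaging over $y$ removes those with $\ell\cdot w\ne\lambda$. Let $\mathcal W$ be the set of remaining vectors. Each has $|w|>t$.

For each $w\in\mathcal W$, condition on the restriction $\tau$ of $\rho$ to the support of $w$. This gives
$$\Phi_\lambda(f,g)=\sum_{w\in\mathcal W}\sum_\tau 2^{-k|w|}\,E_\rho[a_\rho(w)\mid\tau]\ \chi\big(w\cdot f+(w\circ\tau)\cdot g\big).$$
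The pair $(w,w\circ\tau)$ determines $(w,\tau)$. So the characters of $(f,g)$ in this sum are distinct, and hence orthonormal. By Parseval's identity and then Jensen's inequality,
$$E[\Phi_\lambda^2]=\sum_{w\in\mathcal W}\sum_\tau2^{-2k|w|}E_\rho[a_\rho(w)\mid\tau]^2\ \le\ \sum_{w\in\mathcal W}2^{-k|w|}E_\rho[a_\rho(w)^2]\ \le\ 2^{-t}.\qquad\square$$

### A.5 The Reduction

**Lemma 7** *Fix $D$, $\eta$ and $0<\beta<1$, and let $\theta$ be as in Lemma 5. Suppose we are given a $D$-sparse formula $\varphi$, integers $m\ge1$ and $1\le k\le\eta v$, and a store $(\mathrm T,\Upsilon)$ of capacity at least $v+2\theta k$ with a decoder of size at most $2^{\eta v}$. Put $L=\lceil2^{\beta v}\rceil$. A randomized algorithm produces, in time $m\,2^{(2\beta+6\eta)v}$, a sample of $m$ atomic queries with $k$-bit labels such that:*

*(a) If $\varphi$ is satisfiable, some $\mathrm T_z\in\Upsilon(\mathrm T)$ is perfect.*

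*(b) Otherwise, with probability $1-o(1)$, every program of at most $L$ bits has accuracy at most*
$$\Big(\sqrt{2^{-k}+2^{-L}}+\sqrt{2L/m}\Big)^2.$$

**Proof:** Set $t=4L$, which is at most $2^v$ for large $v$. Construct $\mathbb F=\mathbb F_{2^k}$ by searching for an irreducible polynomial. Draw $H$, then one key $(f,g)$, then $m$ independent labeled examples under that key.

Turn each example $(\rho,Y)$ into the following register program.

1. Read the addresses and run the decoder. Regard the first $v$ bits of the result as an assignment, and the next $2\theta k$ bits as pairs $(f'_i,g'_i)\in\mathbb F^2$, for $i\le\theta$.
2. Compute the assignment's path in each graph. Expand (5) to list the coordinates $j_1,j_2,\dots$ of the at most $\theta$ unit vectors in Lemma 5(a). This takes $\mathrm{poly}(v)$ steps and $O(1)$ lookups in the table of the draws that define $H$.
3. For each $i$, look up $(\rho_{j_i},Y_{j_i})$ in the table of the example.
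4. Output $\sum_i(Y_{j_i}+f'_i+g'_i\rho_{j_i})$.

The behavior on non-satisfying assignments is immaterial. Lemma 2 converts this register program into a query, which we label with the bits of $y$.

Each table has at most $N$ entries, with indices and values of $O(v)$ bits. A lookup scans the entries, which are written into the program as constants, and reuses $O(v)$ registers. So there are $N\,\mathrm{poly}(v)$ steps and $2^{\eta v}+\mathrm{poly}(v)$ registers. We have $N=O(2^{(2\beta+4\eta)v})$, and $B$ is sparse. Drawing an example and writing its query therefore take time $2^{(2\beta+5\eta)v}\mathrm{poly}(v)$, which gives the stated bound.

For (a), let $z$ contain a satisfying assignment, followed by the pairs $(f_{j_i},g_{j_i})$ for its coordinates. These are the same for all examples. By (11), $\mathrm T_z$ answers every query correctly.

For (b), use Lemma 4 to condition on a good $H$. The query is now a fixed function of $(\rho,Y)$. Each program thus defines a function $h$ from examples to $\mathbb F$ that does not depend on the key. (Replace missing or malformed answers by 0, which cannot lower the accuracy.) By Lemmas 5(b) and 6 and Markov's inequality,
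$$\Pr_{f,g}\big[A_h>2^{-k}+2^{-L}\big]\le2^{-4L}\cdot2^{2L}=2^{-2L}.$$
So with probability at least $1-2^{1-L}$, every program of at most $L$ bits has expected accuracy at most $2^{-k}+2^{-L}$. Lemma 1 completes the proof. □

**Proof of Theorems 2–5:** Decreasing $\epsilon$ only strengthens the claims, so assume $3\alpha+2\epsilon<1$. By rSETH, choose $D$ such that $D$-sparse SAT has no $O(2^{(1-\epsilon/2)v})$-time algorithm. Set
$$\eta=\frac{\epsilon}{11},\qquad\beta=\alpha+\eta,\qquad k=\Big\lfloor\frac{\eta v}{2\theta}\Big\rfloor,\qquad m=2^kL,\qquad\delta=\frac{\eta}{8\theta},$$
where $L=\lceil2^{\beta v}\rceil$.

Given a $D$-sparse $\varphi$, take the least $r$ for which the relevant store of Lemma 3 has capacity at least $(1+\eta)v$. This is at least $v+2\theta k$. The ratio of consecutive capacities tends to 1, so for large $v$,
$$2^v\le M\le2^{(1+2\eta)v}.$$
The theory and its decoder can be built in time $2^{\eta v}$. For Theorems 2, 4 and 5, this is because $r=O(v)$. For Theorem 3, it is because $r\le2^{v/K}$ and $K$ is sufficiently large compared with $c_0/\eta$.

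Apply Lemma 7. The running time, and hence the size of the instance, is $O(2^{(3\beta+7\eta)v})=O(2^{(3\alpha+10\eta)v})$. For large $v$ this is at most
$$2^{(3\alpha+\epsilon)v}\le\min\big\{M^{3\alpha+\epsilon},\ 2^{(1-\epsilon)v}\big\}.$$

If $\varphi$ is satisfiable, we obtain a Yes instance. Otherwise, with probability $1-o(1)$, every program of at most $L$ bits has accuracy at most $8\cdot2^{-k}\le M^{-\delta}$. Moreover $L\ge M^\alpha$, since $\beta\ge\alpha(1+2\eta)$. Each theory in $\Upsilon(\mathrm T)$ is itself equivalent to a program of $O(\log M)\le L$ bits, since it is specified by $r$ and its index in $\Upsilon(\mathrm T)$. So we obtain a No instance of $\mathrm{GAP}(\Upsilon,M^\alpha,M^{-\delta})$.

Finally, $M^{1-\epsilon}\le2^{(1-\epsilon+2\eta)v}\le2^{(1-\epsilon/2)v}$. An algorithm for GAP with running time $O(M^{1-\epsilon})$ would therefore decide $D$-sparse SAT, with bounded error, in time $O(2^{(1-\epsilon/2)v})$. This contradicts the choice of $D$. □

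**Proof of Corollary 1:** Choose $\alpha\in(0,1/3)$ and $0<\epsilon'\le\epsilon/2$ with $\kappa(3\alpha+\epsilon')\le\epsilon/2$. On the instances of Theorem 2 for $\alpha$ and $\epsilon'$, we have $(n!)^{1-\epsilon}|x|^\kappa\le(n!)^{1-\epsilon'}$. Take $\delta$ to be the smaller of $\alpha$ and the constant provided by that theorem. □

**Proof of Corollary 2:** Suppose an algorithm runs in time $O(|x|^\kappa)$, with $\kappa\ge1$. Take $c$ and $D$ from rETH, as in Section 2.3. The reduction in the proof of Theorem 2 is valid for every $D$. Use it with $\alpha$ and $\epsilon$ so small that $\kappa(3\alpha+\epsilon)<c$. For large $n$ we have $\psi(n)\le(n!)^{\min(\alpha,\delta)}$, so the algorithm solves the resulting instances. This decides $D$-sparse SAT in time $O(2^{cv})$, a contradiction. □

**Proof of Corollary 3:** Take $D,\eta,\beta$ as in the proof of Theorem 2. Apply Lemma 7 to the deletion store with $r=v+2\theta$, $k=1$ and $m=2^{\lfloor\eta v\rfloor}L$. Put $s=\lceil(1+\eta)v\rceil$.

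If $\varphi$ is satisfiable, a stack interpreter together with the string $z$ is a perfect polynomial-time program of $v+O(\log v)\le s$ bits. Otherwise, with probability $1-o(1)$, every program of at most $2^{\alpha s}\le L$ bits has accuracy at most $\frac12+O(2^{-\eta v/2})\le\frac12+2^{-\eta s/5}$. The estimates of time and size are those in the proof of Theorem 2, with $M=2^s$. □

## References

[1] B. Applebaum, B. Barak, and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. In *FOCS*, 2008.

[2] A. Bhattacharyya, É. Bonnet, L. Egri, S. Ghoshal, Karthik C. S., B. Lin, P. Manurangsi, and D. Marx. Parameterized intractability of Even Set and Shortest Vector Problem. *Journal of the ACM*, 68(3), 2021.

[3] B. Cavalar, S. F. de Rezende, M. Gray, and R. Santhanam. ETH-hardness of learning monotone circuits and approximating their size. arXiv:2607.12331, 2026.

[4] T. Christiani, R. Pagh, and M. Thorup. From independence to expansion and back again. In *STOC*, 2015.

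[5] S. Gao. Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211, 2026.

[6] R. Greiner. The complexity of revising logic programs. *Journal of Logic Programming*, 40, 1999.

[7] R. Greiner. The complexity of theory revision. *Artificial Intelligence*, 107, 1999.

[8] S. Hirahara. NP-hardness of learning programs and partial MCSP. In *FOCS*, 2022. Also ECCC TR22-119.

[9] S. Hirahara and M. Nanashima. A sharp characterization of Pessiland. ECCC TR26-052, 2026.

[10] Y. Huang, R. Ilango, and H. Ren. NP-hardness of approximating meta-complexity: A cryptographic approach. In *STOC*, 2023.

[11] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62, 2001.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

[13] G. Karakostas, R. J. Lipton, and A. Viglas. On the complexity of intersecting finite state automata and NL versus NP. *Theoretical Computer Science*, 302, 2003.

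[14] M. Karchmer and A. Wigderson. On span programs. In *Structure in Complexity Theory*, 1993.

[15] E. J. Kim and D. Gonçalves. On exact algorithms for the permutation CSP. *Theoretical Computer Science*, 511, 2013.

[16] K.-I Ko. On the complexity of learning minimum time-bounded Turing machines. *SIAM Journal on Computing*, 20, 1991.

[17] P. G. Kolaitis, L. Popa, and K. Qian. Knowledge refinement via rule selection. In *AAAI*, 2019.

[18] A. Leverrier, J.-P. Tillich, and G. Zémor. Quantum expander codes. In *FOCS*, 2015.

[19] M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42, 1996.
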